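# A Short Proof of the Rate of Convergence of Copula Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Han and Liu (2014), which bounds the error of Copula Component Analysis (COCA) when the leading latent eigenvector lies in an $\ell_q$ ball, $0\le q\le 1$. The proof rests on the fact that a sum of $p$-th powers is a convex function of $p$. It has three advantages: (i) One argument covers every $q$, with no cases, no truncation and no quadratic inequality; (ii) The rank correlations are controlled directly, without Kendall's tau or the finite sample mean of Spearman's rho; (iii) The conclusion is slightly stronger, since it holds for all $n\ge3$ and has a smaller constant when $0<q<1$.

## 1 Introduction

This paper simplifies the theory of Copula Component Analysis (COCA), a rank-based sparse principal component method due to Han and Liu (2014). The data are $n$ independent copies of a $d$-dimensional vector that becomes Gaussian after an unknown increasing transformation of each coordinate. The target is the leading eigenvector $\boldsymbol\theta_1$ of the latent correlation matrix. Theorem 4.4 of Han and Liu (2014) shows that, if $\boldsymbol\theta_1$ lies in an $\ell_q$ ball, the squared sine error of COCA is at most an explicit multiple of $(\log d/n)^{1-q/2}$ with probability at least $1-d^{-2}$.

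The existing proof has a probabilistic part and a deterministic part. The first is an entrywise bound for the rank correlation matrix, imported from Liu et al. (2012). The second, adapted from Vu and Lei (2012), turns that bound into a bound for the eigenvector. It consists of three separate arguments: (i) the triangle inequality for $q=1$; (ii) the Cauchy–Schwarz inequality for $q=0$; (iii) for $0<q<1$, the truncation method of Raskutti et al. (2011). In the last of these, one splits the entries of the error at a threshold, bounds the two pieces, tunes the threshold and solves a quadratic inequality.

We replace all three arguments by one observation. Let $F(p)$ be the sum of the $p$-th powers of the absolute entries of the suitably scaled error matrix. Optimality of the estimator gives $F(2)\le F(1)$. Since $F$ is convex, it follows that $F(2)\le F(q)$ for every $q\in[0,1]$. This is already the desired bound, because $F(2)$ measures the loss and $F(q)$ is controlled by the $\ell_q$ constraint. We also prove the probabilistic part from first principles, so no result on sparse PCA, rank statistics or U-statistics is assumed.

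Section 2 fixes notation and recalls the model, and Section 3 defines the estimator. Section 4 states the results and compares the argument with earlier ones. Section 5 concludes. Appendix A proves two classical one-step facts, and Appendix B contains the two main proofs.

## 2 Background

Throughout, $d\ge2$ and $n\ge3$. For matrices we write $\|\mathbf M\|_{\max}:=\max_{j,k}|\mathbf M_{jk}|$ and $\langle\mathbf A,\mathbf B\rangle:=\sum_{j,k}\mathbf A_{jk}\mathbf B_{jk}$. The eigenvalues of a symmetric matrix $\mathbf M$ are $\Lambda_1(\mathbf M)\ge\Lambda_2(\mathbf M)\ge\cdots$. The Euclidean unit sphere is $\mathbb S^{d-1}$, and $\sin^2\angle(\boldsymbol u,\boldsymbol v):=1-(\boldsymbol u^T\boldsymbol v)^2$ for $\boldsymbol u,\boldsymbol v\in\mathbb S^{d-1}$.

We set $\operatorname{sign}(0):=0$ and $0^0:=0$. With the latter convention, $p\mapsto|a|^p$ is convex on $[0,\infty)$ for every real $a$, being either an exponential function or zero. Moreover,

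$$|ab|^q=|a|^q|b|^q\quad\text{and}\quad|a-b|^q\le|a|^q+|b|^q\qquad\text{for }0\le q\le1. \tag{2.1}$$

### 2.1 The Nonparanormal Distribution

**Definition 2.1** (Liu et al. (2009, 2012)). Let $\boldsymbol\Sigma^0$ be a correlation matrix. We write $\boldsymbol X\sim NPN_d(\boldsymbol\Sigma^0,f^0)$ if $f^0_1,\ldots,f^0_d$ are strictly increasing and

$$(f_1^0(X_1),\ldots,f_d^0(X_d))^T\sim N_d(\mathbf 0,\boldsymbol\Sigma^0).$$

### 2.2 Spearman's rho Correlation Matrix

Let $\boldsymbol x_1,\ldots,\boldsymbol x_n$ be independent copies of such an $\boldsymbol X$. Almost surely there are no ties within a coordinate. Writing $r_{ij}$ for the rank of $x_{ij}$ in the $j$-th coordinate, Spearman's rho is the sample correlation of the ranks. Because $\sum_{r=1}^n(2r-n-1)^2=(n^3-n)/3$, it equals

$$\widehat\rho_{jk}=\frac{3}{n^3-n}\sum_{i=1}^n(2r_{ij}-n-1)(2r_{ik}-n-1). \tag{2.2}$$

The estimator of $\boldsymbol\Sigma^0$ is the symmetric matrix $\widehat{\mathbf R}$ with unit diagonal and off-diagonal entries $\widehat{\mathbf R}_{jk}:=2\sin(\pi\widehat\rho_{jk}/6)$.

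## 3 Methods

Let $\lambda_j:=\Lambda_j(\boldsymbol\Sigma^0)$, suppose that $\lambda_1>\lambda_2$, and let $\boldsymbol\theta_1\in\mathbb S^{d-1}$ be an eigenvector for $\lambda_1$. For $0\le q\le1$ put

$$\mathbb B_q(R_q):=\Big\{\boldsymbol v\in\mathbb R^d:\sum_{j=1}^d|v_j|^q\le R_q\Big\}.$$

In particular, $\mathbb B_0(R_0)$ consists of the vectors with at most $R_0$ nonzero entries.

The model $\mathcal M^0(q,R_q,\boldsymbol\Sigma^0,f^0)$ of Han and Liu (2014) requires that $\boldsymbol X\sim NPN_d(\boldsymbol\Sigma^0,f^0)$ and $\boldsymbol\theta_1\in\mathbb B_q(R_q)$. The COCA estimator is any

$$\widetilde{\boldsymbol\theta}_1\in\mathop{\arg\max}_{\boldsymbol v\in\mathbb S^{d-1}\cap\mathbb B_q(R_q)}\boldsymbol v^T\widehat{\mathbf R}\boldsymbol v. \tag{3.1}$$

## 4 Theoretical Properties

We first bound the entries of $\widehat{\mathbf R}-\boldsymbol\Sigma^0$ and then pass to the eigenvector.

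### 4.1 Rank-based Correlation Matrix Estimation

The following inequality is Theorem 4.1 of Liu et al. (2012), with the requirement $n\ge21/\log d+2$ removed.

**Lemma 4.1.** If $\boldsymbol x_1,\ldots,\boldsymbol x_n$ are independent with distribution $NPN_d(\boldsymbol\Sigma^0,f^0)$, then

$$\mathbb P\left(\|\widehat{\mathbf R}-\boldsymbol\Sigma^0\|_{\max}\le8\pi\sqrt{\frac{\log d}{n}}\right)\ge1-\frac1{d^2}.$$

*Proof.* The idea is to read $\widehat\rho_{jk}/3$ as an average of signs over triples of observations, and to compare it directly with the mean of one such sign. The full proof is in Section B.1. □

### 4.2 COCA

The next lemma is deterministic and treats all $q$ at once.

**Lemma 4.2.** Let $\boldsymbol\Gamma,\widehat{\boldsymbol\Gamma}\in\mathbb R^{d\times d}$ be symmetric, with $g:=\Lambda_1(\boldsymbol\Gamma)-\Lambda_2(\boldsymbol\Gamma)>0$ and $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\max}\le\delta$ for some $\delta>0$. Let $0\le q\le1$ and $\boldsymbol u,\boldsymbol v\in\mathbb S^{d-1}\cap\mathbb B_q(R_q)$. If $\boldsymbol u$ is a leading eigenvector of $\boldsymbol\Gamma$ and $\boldsymbol v^T\widehat{\boldsymbol\Gamma}\boldsymbol v\ge\boldsymbol u^T\widehat{\boldsymbol\Gamma}\boldsymbol u$, then

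$$\sin^2\angle(\boldsymbol u,\boldsymbol v)\le R_q^2\left(\frac{2\delta}{g}\right)^{2-q}. \tag{4.1}$$

*Proof.* This is the convexity argument described in the introduction. The full proof is in Section B.2. □

The main theorem follows immediately.

**Theorem 4.3.** Under the model $\mathcal M^0(q,R_q,\boldsymbol\Sigma^0,f^0)$ with $0\le q\le1$, and for every $n\ge3$, with probability at least $1-1/d^2$ every solution of (3.1) satisfies

$$\sin^2\angle(\widetilde{\boldsymbol\theta}_1,\boldsymbol\theta_1)\le2^{2-q}R_q^2\left(\frac{64\pi^2}{(\lambda_1-\lambda_2)^2}\cdot\frac{\log d}{n}\right)^{\frac{2-q}{2}}. \tag{4.2}$$

*Proof.* Since $\boldsymbol\theta_1$ is feasible in (3.1), we have $\widetilde{\boldsymbol\theta}_1^T\widehat{\mathbf R}\widetilde{\boldsymbol\theta}_1\ge\boldsymbol\theta_1^T\widehat{\mathbf R}\boldsymbol\theta_1$. On the event of Lemma 4.1, apply Lemma 4.2 with $(\boldsymbol\Gamma,\widehat{\boldsymbol\Gamma},\boldsymbol u,\boldsymbol v)=(\boldsymbol\Sigma^0,\widehat{\mathbf R},\boldsymbol\theta_1,\widetilde{\boldsymbol\theta}_1)$ and $\delta=8\pi\sqrt{\log d/n}$. □

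**Remark 4.4.** Theorem 4.4 of Han and Liu (2014) asserts (4.2), with the same probability, for $n\ge21/\log d+2$ and with $2^{2-q}$ replaced by $\gamma_q$. Here $\gamma_0=4$, $\gamma_1=2$, and $\gamma_q=(1+\sqrt3)^2\approx7.46$ for $0<q<1$. Their condition forces $n\ge3$, and $2^{2-q}\le\gamma_q$ for every $q$. Theorem 4.3 therefore contains their theorem, constants included.

Their two corollaries for COCA follow as well, the second with a signal threshold smaller by a factor $\sqrt2$.

**Corollary 4.1.** In the setting of Theorem 4.3, $\mathbb E\sin^2\angle(\widetilde{\boldsymbol\theta}_1,\boldsymbol\theta_1)$ is at most the right side of (4.2) plus $1/d^2$.

*Proof.* On the event where (4.2) fails, the squared sine is at most one. □

**Corollary 4.2.** In the setting of Theorem 4.3 with $q=0$, suppose that $\boldsymbol\theta_1$ has exactly $R_0$ nonzero entries, as in Equation (B.15) of Han and Liu (2014). If each of them exceeds $\frac{16\pi R_0}{\lambda_1-\lambda_2}\sqrt{\frac{\log d}{n}}$ in absolute value, then $\widetilde{\boldsymbol\theta}_1$ and $\boldsymbol\theta_1$ have the same support with probability at least $1-1/d^2$.

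*Proof.* The distance from $\boldsymbol\theta_1$ to the line spanned by $\widetilde{\boldsymbol\theta}_1$ is $|\sin\angle(\widetilde{\boldsymbol\theta}_1,\boldsymbol\theta_1)|$. This distance is at least $|\theta_{1j}|$ whenever $\widetilde\theta_{1j}=0$. Thus (4.2) implies that the support of $\widetilde{\boldsymbol\theta}_1$ contains that of $\boldsymbol\theta_1$. It has at most $R_0$ elements, so the two supports coincide. □

### 4.3 Discussion on the Sharpness of the Constant

For no $q$ can the right side of (4.1) be multiplied by a constant smaller than one. To see this, take $d=2s$ with $s\ge2$, and let $\mathbf J$ be the $s\times s$ matrix with zeros on the diagonal and ones elsewhere. Consider the correlation matrices

$$\boldsymbol\Gamma=\mathbf I+\frac12\begin{pmatrix}\mathbf J&\mathbf 0\\\mathbf 0&\mathbf 0\end{pmatrix},\qquad\widehat{\boldsymbol\Gamma}=\mathbf I+\frac14\begin{pmatrix}\mathbf J&\mathbf 0\\\mathbf 0&\mathbf J\end{pmatrix}.$$

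Let $\boldsymbol u$ and $\boldsymbol v$ be the normalized indicator vectors of the first and second blocks. Both are leading eigenvectors of $\widehat{\boldsymbol\Gamma}$, and Lemma 4.2 applies with $\delta=1/4$, $g=(s-1)/2$ and $R_q=s^{1-q/2}$. The left side of (4.1) equals $1$. The right side equals $(s/(s-1))^{2-q}$, which tends to $1$ as $s\to\infty$.

This example concerns the deterministic step only. We do not claim that (4.2) is statistically optimal. Under exact sparsity and further conditions, Mitra and Zhang (2014) obtain a better dependence on $R_0$ by a longer analysis in the spectral norm.

### 4.4 Discussion on Earlier Proofs

The closest earlier argument for Lemma 4.2 is that of Vu and Lei (2012), as adapted in Section B.4 of Han and Liu (2014). Our starting inequality (B.3) and the elementary bound (B.5) are theirs. The difference lies in how these two are joined. The three cases in Equations (B.8)–(B.13) of Han and Liu (2014) become the single line (B.4) below. Convexity of power sums in the exponent is classical: it is a weak form of the Hölder–Lyapunov interpolation inequality (Hardy et al., 1952). Interpolation is also routinely used to pass from $\ell_1$ and $\ell_2$ error bounds to intermediate norms (Bickel et al., 2009). We are not aware of an earlier use of it in place of truncation for this theorem.

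The closest earlier argument for Lemma 4.1 is that of Liu et al. (2012). Xue and Zou (2012) independently proved a version with an unspecified constant. Our proof is a streamlining built from classical ingredients. The representation by triples of signs goes back to Hoeffding (1948), the sine relation can be found in Kruskal (1958), and averaging over permutations is the device of Hoeffding (1963). It drops three steps from the argument of Liu et al. (2012):

- (i) Spearman's rho is not decomposed into two U-statistics. Triples with a repeated index are simply counted.
- (ii) The mean $\mathbb E\widehat\rho_{jk}$ is never computed. We center at the population value, so no correction term appears inside the sine.
- (iii) No auxiliary parameter is tuned to absorb the lower order terms, and no resulting condition on $n$ has to be checked.

Mitra and Zhang (2014, Lemma 2) develop the decomposition in (i) further, obtaining a symmetric kernel bounded by one and a separate bias bound. That refinement can lower the constant $8\pi$, but the theorem does not need it.

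## 5 Conclusion

We have reproved the convergence theorem for COCA in two steps: (i) Spearman's rho is an average of signs over triples and therefore concentrates; (ii) Convexity in the exponent converts entrywise accuracy into accuracy of the eigenvector, simultaneously for all $q\in[0,1]$. The second step has the best possible constant and applies to arbitrary symmetric matrices. It can therefore also replace the deterministic step in the analysis of Copula PCA (Han and Liu, 2014, Theorem 4.5).

## A Supporting Lemmas

**Lemma A.1** (Hoeffding (1963)). If $\xi$ takes values in $[-1,1]$ and has mean $\mu$, then $\mathbb Ee^{s(\xi-\mu)}\le e^{s^2/2}$ for all $s\in\mathbb R$.

*Proof.* The function $\psi(s):=\log\mathbb Ee^{s(\xi-\mu)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the law tilted by $e^{s\xi}$, which is at most $1$. □

**Lemma A.2** (Sheppard (1899)). If $(Y,Y')$ is a centered Gaussian pair with positive variances, then

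$$\operatorname{Corr}(Y,Y')=\sin\Big(\frac\pi2\,\mathbb E\operatorname{sign}(YY')\Big).$$

*Proof.* Write the correlation as $\cos\alpha$ with $\alpha\in[0,\pi]$. After scaling, $(Y,Y')$ has the law of the projections of a standard planar Gaussian vector on two unit vectors at angle $\alpha$. The direction of that Gaussian vector is uniform, so the two signs differ with probability $\alpha/\pi$. Hence $\mathbb E\operatorname{sign}(YY')=1-2\alpha/\pi$. □

## B Main Proofs

### B.1 Proof of Lemma 4.1

*Proof.* Increasing transformations preserve ranks, so we may assume that $\boldsymbol x_i\sim N_d(\mathbf 0,\boldsymbol\Sigma^0)$. Fix $j<k$, and for $a,b,c\in\{1,\ldots,n\}$ put

$$\xi_{a,b,c}:=\operatorname{sign}(x_{aj}-x_{bj})\operatorname{sign}(x_{ak}-x_{ck}),\qquad\mu:=\mathbb E\xi_{1,2,3}.$$

The two differences in $\xi_{1,2,3}$ have correlation $\boldsymbol\Sigma^0_{jk}/2$. Lemma A.2 gives $\boldsymbol\Sigma^0_{jk}=2\sin(\pi\mu/2)$. Hence $|\mu|\le1/3$ and, since the sine is 1-Lipschitz,

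$$|\widehat{\mathbf R}_{jk}-\boldsymbol\Sigma^0_{jk}|\le\pi\,|\widehat\rho_{jk}/3-\mu|. \tag{B.1}$$

We have $2r_{aj}-n-1=\sum_b\operatorname{sign}(x_{aj}-x_{bj})$ and $\xi_{a,a,a}=0$. So (2.2) says that $\widehat\rho_{jk}/3$ is the average of $\xi_{a,b,c}$ over the $n^3-n$ triples whose indices are not all equal. A fraction $3/(n+1)$ of these triples have a repeated index, and $|\xi_{a,b,c}-\mu|\le4/3$ always. Let $U$ be the average of $\xi_{a,b,c}-\mu$ over triples of distinct indices, and let $m:=\lfloor n/3\rfloor\ge(n-2)/3$. Then

$$|\widehat\rho_{jk}/3-\mu|\le\frac{n-2}{n+1}|U|+\frac4{n+1}\le\frac3n|mU|+\frac2{\sqrt n}. \tag{B.2}$$

By symmetry, $mU$ is the average, over all permutations $\sigma$ of $\{1,\ldots,n\}$, of

$$\sum_{i=1}^m\big(\xi_{\sigma(3i-2),\,\sigma(3i-1),\,\sigma(3i)}-\mu\big).$$

For each $\sigma$ the $m$ summands are centered and independent, as they involve disjoint observations. Jensen's inequality and Lemma A.1 give $\mathbb Ee^{smU}\le e^{ms^2/2}\le e^{ns^2/6}$. Markov's inequality with $s=\pm5\sqrt{\log d/n}$ then yields

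$$\mathbb P\Big(|mU|>\tfrac53\sqrt{n\log d}\Big)\le2d^{-25/6}\le2d^{-4}.$$

Outside this event, (B.1), (B.2) and $2\le3\sqrt{\log d}$ give

$$|\widehat{\mathbf R}_{jk}-\boldsymbol\Sigma^0_{jk}|\le(5+3)\pi\sqrt{\frac{\log d}{n}}.$$

The diagonals agree, and a union bound over the fewer than $d^2/2$ pairs $j<k$ proves the lemma. □

### B.2 Proof of Lemma 4.2

*Proof.* Put $\epsilon^2:=\sin^2\angle(\boldsymbol u,\boldsymbol v)$, $\boldsymbol\Delta:=\boldsymbol v\boldsymbol v^T-\boldsymbol u\boldsymbol u^T$ and $t:=2\delta/g$. The function

$$F(p):=\sum_{j,k}|\boldsymbol\Delta_{jk}/t|^p,\qquad p\ge0,$$

is convex, and $t^2F(2)=2-2(\boldsymbol u^T\boldsymbol v)^2=2\epsilon^2$.

Expanding $\boldsymbol v$ in an eigenbasis of $\boldsymbol\Gamma$ gives $\boldsymbol v^T\boldsymbol\Gamma\boldsymbol v\le(1-\epsilon^2)\Lambda_1(\boldsymbol\Gamma)+\epsilon^2\Lambda_2(\boldsymbol\Gamma)$. By hypothesis $\langle\widehat{\boldsymbol\Gamma},\boldsymbol\Delta\rangle\ge0$. Therefore

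$$\delta t\,F(2)=g\epsilon^2\le-\langle\boldsymbol\Gamma,\boldsymbol\Delta\rangle\le\langle\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma,\boldsymbol\Delta\rangle\le\delta t\,F(1). \tag{B.3}$$

A convex function with $F(2)\le F(1)$ is nonincreasing on $[0,1]$, so

$$F(2)\le F(1)\le F(q). \tag{B.4}$$

Finally, by (2.1),

$$t^qF(q)\le\sum_{j,k}\big(|v_j|^q|v_k|^q+|u_j|^q|u_k|^q\big)\le2R_q^2. \tag{B.5}$$

Hence $2\epsilon^2=t^2F(2)\le t^2F(q)\le2R_q^2\,t^{2-q}$, which is (4.1). □
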